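# Stability of Linear Approximations to Dynamic Programming: A Proof Without Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Roy and Tsitsiklis (1995) showed that a sampled form of value iteration with linear approximation converges with probability 1, and obeys an error bound, when the dynamic programming operator is a Euclidean contraction on the approximating subspace. Their proof and its modern counterparts obtain convergence from a theorem on stochastic approximation or on supermartingales. We give a short, complete proof that needs neither. A telescoping sum shows that the steps taken from outside any ball around the solution have finite total length, and the triangle inequality then gives convergence. Random step sizes are allowed, and the constant in the error bound improves.

## 1 INTRODUCTION

When a stochastic control problem has too many states for its cost-to-go function to be tabulated, a common remedy is to fit a linear combination of a few features, one sampled state at a time. Such methods are related to temporal difference learning [Sutton, 1988], and they can diverge. Van Roy and Tsitsiklis (1995) found a contraction condition that ensures convergence. They showed that the mean update points toward the solution, and left the passage to convergence with probability 1 to the pseudogradient theory of Polyak and Tsypkin (1973).

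The simplest earlier route that we know for this passage goes back to Gladyshev (1965) and Robbins and Siegmund (1971). One bounds the expected squared error after a step, converts the error into a supermartingale, invokes Doob's convergence theorem, and then shows that the limit is zero. Vidyasagar (2022) develops this route as a simpler alternative to the differential equation method, and Zhang (2025) uses it for machine-checked proofs in reinforcement learning. Neri, Pischke and Powell (2025) replace Doob's theorem by Ville's maximal inequality. In each case, a theorem about supermartingales is what prevents the iterates from leaving the solution after they have come close to it.

Closest to our approach is the analysis of stochastic gradient descent by Li and Orabona (2019). They show that a nonnegative series has finite mean, and then apply a deterministic lemma of Alber, Iusem and Solodov (1998). Their argument assumes uniformly bounded update directions, whereas the directions considered here grow with the parameter vector.

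In this paper, we prove the full theorem of Van Roy and Tsitsiklis with no martingale theorem, no lemma on sequences, and no preliminary bound on the iterates. Because there are finitely many states, the length of a step can be bounded on every sample path, not only in mean square. Outside a ball around the solution, this bound is at most a constant multiple of the descent term in the usual one-step inequality. The descent terms are summable, so the lengths of these steps are summable too. Beyond linear algebra and the rules of conditional expectation, we use only the contraction mapping theorem and the monotone convergence theorem.

The individual devices have precedents. Equation 5 below is the pseudogradient inequality of Van Roy and Tsitsiklis, which we derive again. The normalizing product in Step 2 is that of Robbins and Siegmund. Measuring the path up to its next entry into a target set, as in Step 3, is a classical argument for trust-region methods [Nocedal and Wright, 2006, Chapter 4]. The Pythagorean theorem is used for a related error bound by Tsitsiklis and Van Roy (1999). Our contribution is to combine these devices so that martingale theory drops out of the proof.

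## 2 MARKOV DECISION PROBLEMS

The states are $1,\ldots,n$, and state $i$ has a finite set $A(i)$ of actions. Action $u$ incurs an expected cost $\bar c_{iu}$ and leads to state $j$ with probability $p_{ij}(u)$. For a discount factor $\beta\in[0,1)$, the dynamic programming operator $T:\Re^n\to\Re^n$ is given by

$$T_i(V)=\min_{u\in A(i)}\Big(\bar c_{iu}+\beta\sum_{j=1}^n p_{ij}(u)V_j\Big).$$

Replacing $V$ by $V'$ changes each expression under the minimum by at most $\beta\|V-V'\|_\infty$, so

$$\|T(V)-T(V')\|_\infty\le\beta\|V-V'\|_\infty. \tag{1}$$

The unique fixed point $V^*$ of $T$ is the optimal cost-to-go vector.

## 3 LINEAR APPROXIMATIONS AND THEIR CONVERGENCE

We first describe the representation and the algorithm, and then state and prove the theorem.

### 3.1 LINEAR REPRESENTATIONS

Fix a matrix $M\in\Re^{n\times m}$ with rows $M_1,\ldots,M_n$. A parameter vector $w\in\Re^m$ represents the cost-to-go vector $Mw$. We write $\mathcal X$ for the range of $M$ and $\Pi$ for the orthogonal projection onto $\mathcal X$. When $M$ has full column rank, $\Pi=M(M^TM)^{-1}M^T$.

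### 3.2 THE SAMPLED ITERATION

The algorithm starts from an arbitrary $w(0)$. At time $t$ it selects a step size $\alpha(t)\ge0$, draws a state $i(t)$ uniformly and independently of the past, and sets

$$w(t+1)=w(t)-\alpha(t)\,g_{i(t)}(w(t)),\qquad g_i(w)=\big(M_iw-T_i(Mw)\big)M_i^T. \tag{2}$$

Let $\mathcal F_t$ be the history just before $i(t)$ is drawn. Given $\mathcal F_t$, the vector $w(t)$ is known and $i(t)$ is uniform.

### 3.3 THE CONVERGENCE THEOREM

The hypotheses are those of Van Roy and Tsitsiklis (1995). The first allows the step sizes to depend on the history.

**Assumption 1** *The step size $\alpha(t)$ is determined by $\mathcal F_t$. With probability 1, $\sum_t\alpha(t)=\infty$ and $\sum_t\alpha^2(t)<\infty$.*

The second restricts $T$ only on representable vectors.

**Assumption 2** *For some $\beta'\in[0,1)$ and all $x,x'\in\mathcal X$,*

$$\|T(x)-T(x')\|_2\le\beta'\|x-x'\|_2.$$

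**Theorem 1** *Suppose that $M$ has full column rank and that Assumptions 1 and 2 are satisfied.*

*(a) The equation $Mw^*=\Pi T(Mw^*)$ has exactly one solution $w^*$, and $w(t)\to w^*$ with probability 1.*

*(b) With $\delta=\|\Pi V^*-V^*\|_\infty$,*

$$\|Mw^*-V^*\|_2\le\sqrt{1+\frac{\beta^2}{(1-\beta')^2}}\;\sqrt n\,\delta, \tag{3}$$

*and in particular*

$$\|Mw^*-V^*\|_2\le\frac{(1+\beta)\sqrt n}{1-\beta'}\,\delta. \tag{4}$$

Part (a) and Equation 4 make up the original theorem.

### 3.4 PROOF

**Step 1: The fixed point.** Projection does not increase Euclidean distances, so $\Pi T$ is a contraction of $\mathcal X$ and has a unique fixed point $x^*$. By the rank condition, $x^*=Mw^*$ for a unique $w^*$. Since $x^*-T(x^*)$ is orthogonal to $\mathcal X$, every $x\in\mathcal X$ satisfies

$$(x-x^*)^T\big(x-T(x)\big)=\|x-x^*\|_2^2-(x-x^*)^T\big(T(x)-T(x^*)\big)\ge(1-\beta')\|x-x^*\|_2^2, \tag{5}$$

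by the Cauchy–Schwarz inequality and Assumption 2.

There are constants $\gamma,L>0$ such that, for all $w$,

$$\frac1n\sum_{i=1}^n(w-w^*)^Tg_i(w)\ge\gamma\|w-w^*\|_2^2,\qquad \max_i\|g_i(w)\|_2^2\le L^2\big(1+\|w-w^*\|_2^2\big). \tag{6}$$

The first bound follows from Equation 5 at $x=Mw$, with $\gamma=(1-\beta')\lambda_{\min}(M^TM)/n$. The second holds because each of the finitely many maps $g_i$ is Lipschitz, by Equation 1.

**Step 2: A telescoping sum.** Let $r(t)=\|w(t)-w^*\|_2$ and $U(t)=1+r^2(t)$. We expand $r^2(t+1)$ using Equation 2 and average over the $n$ values of $i(t)$. By Equation 6,

$$E[U(t+1)\mid\mathcal F_t]+2\gamma\,\alpha(t)r^2(t)\le\big(1+L^2\alpha^2(t)\big)U(t).$$

Let $D(t)=U(0)\prod_{k<t}\big(1+L^2\alpha^2(k)\big)$. Since $D(t+1)$ is determined by $\mathcal F_t$, we may divide by it and take expectations:

$$E\left[\frac{U(t+1)}{D(t+1)}\right]+2\gamma\,E\left[\frac{\alpha(t)r^2(t)}{D(t+1)}\right]\le E\left[\frac{U(t)}{D(t)}\right].$$

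All terms are nonnegative and $U(0)/D(0)=1$, so all are finite, by induction. Summing over $t$ and using monotone convergence, we find that $\sum_t\alpha(t)r^2(t)/D(t+1)$ has mean at most $1/(2\gamma)$. This series is therefore finite with probability 1. Its denominators are at most $U(0)\exp\big(L^2\sum_k\alpha^2(k)\big)$, which is also finite with probability 1. Hence

$$\sum_{t=0}^\infty\alpha(t)r^2(t)<\infty\qquad\text{with probability 1.} \tag{7}$$

**Step 3: Convergence.** Fix a sample path on which Equation 7 holds and $\sum_t\alpha(t)=\infty$, and let $\epsilon>0$. For any $t$ there is a first time $\tau\ge t$ with $r(\tau)\le\epsilon$, since otherwise the series in Equation 7 would diverge. For $t\le k<\tau$ we have $r(k)>\epsilon$, so Equation 6 gives

$$\|w(k+1)-w(k)\|_2\le L\alpha(k)\sqrt{U(k)}\le L\alpha(k)U(k)\le L(1+\epsilon^{-2})\,\alpha(k)r^2(k).$$

By the triangle inequality along the path from $w(t)$ to $w(\tau)$,

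$$r(t)\le\epsilon+L(1+\epsilon^{-2})\sum_{k=t}^\infty\alpha(k)r^2(k). \tag{8}$$

The sum is the tail of a convergent series, so $\limsup_t r(t)\le\epsilon$. Since $\epsilon$ was arbitrary, part (a) follows.

**Step 4: The error bound.** Take $x=\Pi V^*$ in Equation 5. Since $x-V^*$ is orthogonal to $\mathcal X$ and $V^*=T(V^*)$,

$$(1-\beta')\|x-x^*\|_2^2\le(x-x^*)^T\big(T(V^*)-T(x)\big)\le\|x-x^*\|_2\;\beta\sqrt n\,\delta,$$

where the last step uses Equation 1 and $\|\cdot\|_2\le\sqrt n\|\cdot\|_\infty$. Thus $\|x-x^*\|_2\le\beta\sqrt n\,\delta/(1-\beta')$. By the same orthogonality,

$$\|x^*-V^*\|_2^2=\|x-V^*\|_2^2+\|x-x^*\|_2^2\le\Big(1+\frac{\beta^2}{(1-\beta')^2}\Big)n\delta^2.$$

This is Equation 3. Its leading factor is at most $1+\beta/(1-\beta')\le(1+\beta)/(1-\beta')$, which gives Equation 4. ∎

## 4 EXAMPLE: EQUALITY IN THE ERROR BOUND

A two-state problem shows that Equation 3 can be attained. Each state has one action, which leads to state 1. The costs at states 1 and 2 are $1-\beta$ and $-1-\beta$, so that $V^*=(1,-1)^T$. We approximate by constants, taking $M=(1,1)^T$. Then $T(Mw)-T(Mw')=\beta(Mw-Mw')$, and Assumption 2 holds with $\beta'=\beta$.

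Here $\Pi V^*=0$ and $\delta=1$. The fixed point equation reads $w^*=-\beta+\beta w^*$, so $w^*=-\beta/(1-\beta)$ and

$$\|Mw^*-V^*\|_2^2=2\Big(1+\frac{\beta^2}{(1-\beta)^2}\Big).$$

The constant in Equation 3 therefore cannot be lowered when $\beta'=\beta$.

## 5 CONCLUSIONS

We have proved the theorem of Van Roy and Tsitsiklis under its original hypotheses. The step sizes may be random, and they need not be monotone or satisfy any moment condition.

Even when pared down to this problem, the standard proof needs the estimates of Steps 1 and 2. It then applies Doob's theorem to $U(t)/D(t)$ and shows separately that the limiting error is zero. Equation 8, a single use of the triangle inequality, replaces both of these stages, along with the upcrossing or maximal inequality that underlies Doob's theorem. The error bound comes from the same inequality, Equation 5, that drives convergence.

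The saving rests on the second bound in Equation 6 holding for every sampled state. This is automatic in the setting of Theorem 1. Step 3 would not apply as written to noise that is bounded only in mean square, which the martingale methods do cover.
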